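# A SHORT PROOF OF HALL'S THEOREM ON THE BOOTSTRAP FOR HEAVY-TAILED DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

Hall (1990) determined when the bootstrap distribution of the mean of an i.i.d. sample, with data-dependent centring and positive data-dependent scaling, can converge in probability to a fixed nondegenerate law. The sampling distribution must be attracted to the normal law, or have a slowly varying tail that dominates the other tail. We give a short, elementary proof of the whole theorem, including the normal and Poisson limits. When the variance is infinite, convergence forces $\sum X_i^4/(\sum X_i^2)^2$ to tend in probability to a constant $\kappa$, and comparing a sample with its first half gives $\kappa=\kappa^2$. The two roots are the two cases of the theorem. We also find the condition that applies when the scaling may take either sign.

*Key words and phrases.* Bootstrap, domain of attraction, exchangeability, kurtosis, slow variation.

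**1. Introduction.** Athreya [1] and Knight [11] showed that the bootstrap distribution of the mean stays random in the limit when the population is attracted to a nonnormal stable law. Hall [10, Theorem 2.1] then found all populations for which some normalization, possibly random, gives a nonrandom limit in probability. His proof applies the general convergence criteria for triangular arrays and locates the jumps of the limiting Lévy measure by two lemmas on ratios of consecutive order statistics. It also calls on theorems of Darling [3] and O'Brien [16].

We prove the same theorem without citing any of these. The finite variance case is immediate, and for infinite variance there are three steps.

1. A self-normalized bootstrap sum has bounded exponential moments. So if the bootstrap distribution converges, its skewness and kurtosis converge. This eliminates the unknown normalization. [Lemma 3.1.]
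2. The excess kurtosis can converge only to 0 or 1. This follows from one identity, obtained by halving the sample. [Lemma 3.2.]
3. The value 0 means that the largest observation is negligible, and the value 1 that it dominates. Counting the observations above a level turns each statement into a tail condition. The skewness decides which tail dominates. [Lemma 3.3.]

Several earlier papers treat related problems. Giné and Zinn [8] obtained necessary conditions under nonrandom scaling, and Csörgő and Mason [2] and Mason and Shao [13] studied studentized versions. Triangular arrays are considered in [4]. Closest to our first step is Sepanski [18], who treated almost sure convergence under positive random scaling. He showed that the scaling must essentially be $(\sum X_i^2)^{1/2}$, and expressed the heavy-tailed case through ratios of $\ell^p$ norms of the sample. For the full theorem in probability we know of no proof other than Hall's. Remark 2.3 identifies the ingredients that we have borrowed.

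Throughout, $X,X_1,X_2,\dots$ are i.i.d. with nondegenerate distribution function $F$. The sample $\mathscr X=\{X_1,\dots,X_n\}$ has mean $\bar X$, and $\bar X^*$ is the mean of $n$ draws with replacement from it. We write $P^*$ and $E^*$ for probability and expectation given $\mathscr X$. Put

$$V_n^2=\sum_{i\le n}X_i^2,\qquad D_n^2=\sum_{i\le n}(X_i-\bar X)^2,\qquad M_n=\max_{i\le n}|X_i|,$$

$$S_n=V_n^{-3}\sum_{i\le n}X_i^3,\qquad K_n=V_n^{-4}\sum_{i\le n}X_i^4,$$

and let $Z_n$ be the first observation with modulus $M_n$. A ratio with zero denominator is taken to be 0. Finally, $\tau(x)=P(|X|>x)$ and, for unbounded $X$,

$$\rho(x)=E\{X^2I(|X|\le x)\}/\{x^2\tau(x)\},\qquad x>0.$$

**2. Results.** The question is whether there are $\mathscr X$-measurable $A_n$ and $B_n$, and a nonrandom, nondegenerate distribution function $G$, such that

$$P^*\{(\bar X^*-A_n)/B_n\le x\}\to_p G(x)\quad\text{at each continuity point of }G. \tag{2.1}$$

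Like Hall in his proof, we take the scaling to be positive, in the sense that $P(B_n>0)\to1$. Remark 2.4 explains why a sign convention is needed. Let $N$ be a Poisson variable with mean 1.

THEOREM 2.1 (Hall). *Relation* (2.1) *can be achieved with positive scaling if and only if one of the following holds:*

$$1-F\text{ is slowly varying at }+\infty\text{ and }P(X<-x)/\tau(x)\to0\text{ as }x\to\infty; \tag{2.2}$$

$$F\text{ is slowly varying at }-\infty\text{ and }P(X>x)/\tau(x)\to0\text{ as }x\to\infty; \tag{2.3}$$

$$F\text{ belongs to the domain of attraction of the normal law.} \tag{2.4}$$

*In each case one may use $A_n=\bar X$. With $nB_n=M_n$, the limit is the law of $N-1$ under* (2.2) *and that of $1-N$ under* (2.3). *With $nB_n=D_n$, the limit under* (2.4) *is standard normal.*

REMARK 2.1. Apart from basic facts such as the law of large numbers, the proof uses three textbook results.

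- *Convergence of types* [9, page 40]. If $\xi_n$ and $a_n\xi_n+b_n$, with $a_n>0$, converge in distribution to nondegenerate $\xi$ and $\eta$, then $\eta$ has the law of $a\xi+b$ for some $a>0$ and $b$.
- *The Berry–Esseen inequality* [5, Section XVI.5]. If $\xi_1,\dots,\xi_n$ are i.i.d. with mean 0 and $\sum E\xi_i^2=1$, the distribution function of their sum is uniformly within $C\sum E|\xi_i|^3$ of the standard normal one, $\Phi$. Here $C$ is an absolute constant.
- *Lévy's criterion* [9, Section 35]. Condition (2.4) holds if $EX^2<\infty$. If $EX^2=\infty$, it holds exactly when $\rho(x)\to\infty$.

REMARK 2.2. The reason for the dichotomy is easy to see. Let the first half of a sample of size $2n$ carry a fraction $\Theta$ of the sum of squares. Then

$$K_{2n}=\Theta^2K_n+(1-\Theta)^2K_n',$$

where $K_n'$ is computed from the second half. If all three ratios are near $\kappa>0$, then $\Theta$ is near 0 or 1. Thus one half carries almost everything. Since the split is random, a single observation must do so. Lemma 3.2 makes this exact by taking expectations.

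REMARK 2.3. Moments of self-normalized sums were used to gain control of $K_n$, or its analogue for weights, by Giné, Götze and Mason [7] and by Mason and Zinn [14]. The behaviour of $E(K_n)$ is studied in [6, 14, 15], in the first two by Karamata theory. We have not found the halving argument of Lemma 3.2 in the literature.

The facts in Lemma 3.3 are classical, and we prove them so that nothing is hidden. Part (a) is due to O'Brien [16]. For part (b) see Darling [3] and Maller and Resnick [12], and for a direct proof of a subsequential version see Pavlenkov [17]. The truncation giving (3.1) and the decomposition giving (3.7) are as in Hall [10].

REMARK 2.4. If $P(B_n<0)\to1$, the theorem applies after a reflection. If the sign of $B_n$ is unrestricted, however, it can absorb the sign of the largest observation, and the answer changes.

PROPOSITION 2.1. *If $B_n$ is required only to satisfy $P(B_n\ne0)\to1$, then* (2.1) *can be achieved if and only if* (2.4) *holds or $\tau$ is slowly varying.*

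For example, a symmetric law with $\tau(x)=1/\log x$ for $x\ge e$ satisfies none of (2.2)–(2.4). Yet (2.1) holds for it with $A_n=\bar X$ and $nB_n=Z_n$.

**3. Proofs.** We first note that centring is negligible when the variance is infinite:

$$\delta_n:=n^{1/2}|\bar X|/V_n\to0\quad\text{almost surely if }EX^2=\infty. \tag{3.1}$$

Indeed, for each $\lambda>0$ the Cauchy–Schwarz inequality gives

$$\delta_n\le\lambda n^{1/2}/V_n+\Big\{n^{-1}\sum_{i\le n} I(|X_i|>\lambda)\Big\}^{1/2}.$$

By the strong law the right side tends to $\tau(\lambda)^{1/2}$, which is small for large $\lambda$.

LEMMA 3.1. *If $EX^2=\infty$ and* (2.1) *holds with positive scaling, then $S_n$ and $K_n$ converge in probability to constants.*

PROOF. Put $u_i=X_i/V_n$, $v_i=(X_i-\bar X)/V_n$ and $T_n=n(\bar X^*-\bar X)/V_n$. Given $\mathscr X$, the variable $T_n$ is a sum of $n$ independent draws from $v_1,\dots,v_n$. We have $\sum v_i=0$ and, once $V_n>0$, $\sum v_i^2=1-\delta_n^2$. As $e^v\le1+v+v^2$ for $|v|\le1$,

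$$E^*e^{\pm T_n}\le(1+n^{-1})^n\le e. \tag{3.2}$$

Also $E^*T_n=0$ and

$$E^*T_n^2=\sum v_i^2,\qquad E^*T_n^3=\sum v_i^3,\qquad E^*T_n^4=\sum v_i^4+3(1-n^{-1})\Big(\sum v_i^2\Big)^2.$$

For $k\ge2$ we have $|\sum v_i^k-\sum u_i^k|\le k\,n^{-1/2}\delta_n\sum(|u_i|+|v_i|)\le2k\delta_n$. So by (3.1), almost surely,

$$E^*T_n^2\to1,\qquad E^*T_n^3=S_n+o(1),\qquad E^*T_n^4=3+K_n+o(1). \tag{3.3}$$

Any sequence of sample sizes has a subsequence along which, almost surely, $B_n$ is eventually positive and the convergence in (2.1) holds on a countable dense set. Along it the conditional law of $(\bar X^*-A_n)/B_n$ tends weakly to $G$. Fix a sample path on which this and (3.3) hold.

By (3.2), the conditional laws of $T_n$ are tight and each power of $T_n$ is uniformly integrable. Any weak limit point $H$ therefore has mean 0 and variance 1. Since $T_n$ is an increasing affine function of $(\bar X^*-A_n)/B_n$, convergence of types shows that $H$ is $G$ standardized to mean 0 and variance 1. This law depends on neither the path nor the subsequence. Hence $E^*T_n^k\to_p\int x^k\,dH(x)$ for every $k$, and (3.3) completes the proof. □

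LEMMA 3.2. *If $K_n\to_p\kappa$ for a constant $\kappa$, then $\kappa=0$ or $\kappa=1$.*

PROOF. The weights $p_i=X_i^2/V_{2n}^2$, $1\le i\le2n$, are exchangeable, and they sum to 1 with probability tending to 1. As $0\le K_n\le1$,

$$2nE(p_1^2)=E(K_{2n})\to\kappa,\qquad 2n(2n-1)E(p_1p_2)=E\Big(\sum p_i\Big)^2-E(K_{2n})\to1-\kappa.$$

So $\Theta=p_1+\dots+p_n$ satisfies

$$E(\Theta^2)=nE(p_1^2)+n(n-1)E(p_1p_2)\to\frac\kappa2+\frac{1-\kappa}4=\frac{1+\kappa}4.$$

Now take expectations in the identity $p_1^2+\dots+p_n^2=\Theta^2K_n$. Since $\Theta\le1$ and $E|K_n-\kappa|\to0$, the limit is $\kappa/2=\kappa(1+\kappa)/4$. That is, $\kappa=\kappa^2$. □

LEMMA 3.3. *Let $EX^2=\infty$.*

(a) *$M_n/V_n\to_p0$ if and only if $\rho(x)\to\infty$.*

(b) *$M_n/V_n\to_p1$ if and only if $\tau$ is slowly varying.*

(c) *When $\tau$ is slowly varying, $P(Z_n>0)\to1$ if and only if $P(X<-x)/\tau(x)\to0$.*

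PROOF. *Only if.* Let $x\to\infty$ and take $n=\lfloor1/\tau(x)\rfloor$. For fixed $k$ and a Borel set $J\subseteq\{t:|t|>x\}$, consider the event that exactly $k$ observations exceed $x$ in modulus and that all $k$ lie in $J$. Its probability is

$$\binom nkP(X\in J)^k\{1-\tau(x)\}^{n-k}=\frac{1+o(1)}{e\,k!}\left\{\frac{P(X\in J)}{\tau(x)}\right\}^k. \tag{3.4}$$

(a) Take $k=1$ and $J=\{t:|t|>x\}$, so that (3.4) tends to $e^{-1}$. By Markov's inequality, $\sum X_i^2I(|X_i|\le x)\le4x^2\rho(x)$ with probability at least $3/4$. Thus

$$P\{V_n^2/M_n^2\le1+4\rho(x)\}\ge e^{-1}-\tfrac14+o(1).$$

Since $e^{-1}>\frac14$ and $V_n/M_n\to_p\infty$, we must have $\rho(x)\to\infty$.

(b) Take $k=2$ and $J=\{t:x<|t|\le2x\}$. On this event $V_n^2\ge\frac54M_n^2$, so (3.4) tends to 0. Therefore $\tau(2x)/\tau(x)\to1$, which for a monotone function is slow variation.

(c) Take $k=1$ and $J=(-\infty,-x)$. On this event $Z_n<0$, so (3.4) tends to 0, as required.

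*If.* The function $E\min(1,X^2/x^2)=\tau(x)\{1+\rho(x)\}$ is positive and continuous, and decreases to 0. So for any $L>0$ there are levels $x_n\to\infty$ such that, for large $n$,

$$n\tau(x_n)\{1+\rho(x_n)\}=L. \tag{3.5}$$

In each part we let $n\to\infty$ and then $L\to\infty$.

(a) Here $P(M_n>x_n)\le n\tau(x_n)\to0$. The sum $\sum\min(1,X_i^2/x_n^2)$ is at most $V_n^2/x_n^2$, and it has mean $L$ and variance at most $L$. By Chebyshev's inequality, $\limsup P(M_n^2/V_n^2>2/L)\le4/L$.

(b) Put $q(x)=\tau(x/2)/\tau(x)$, which tends to 1. Splitting the truncated second moment at $x/2$ gives

$$\rho(x)\le\tfrac14q(x)\rho(x/2)+q(x)-1.$$

Since $\rho\le1/\tau$ is bounded on bounded intervals, this shows first that $\rho$ is bounded and then that $\rho(x)\to0$. By (3.5), $n\tau(x_n)\to L$, and so $P(M_n\le x_n)\to e^{-L}$. When $M_n>x_n$,

$$V_n^2/M_n^2-1\le\sum_{i\ne j}(X_j^2/X_i^2)\,I(|X_j|\le|X_i|,\ |X_i|>x_n).$$

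The right side has expectation

$$n(n-1)E\{\rho(|X|)\tau(|X|)I(|X|>x_n)\}\le\{n\tau(x_n)\}^2\sup_{x>x_n}\rho(x)\to0.$$

Hence $\limsup P(V_n^2/M_n^2>1+\varepsilon)\le e^{-L}$ for each $\varepsilon>0$.

(c) With the levels used in (b), $P(Z_n\le0)\le P(M_n\le x_n)+nP(X<-x_n)\to e^{-L}$. □

PROOF OF THEOREM 2.1. Condition (2.2) says exactly that $\tau$ is slowly varying and $P(X<-x)/\tau(x)\to0$, because either formulation gives $1-F\sim\tau$. Condition (2.3) is (2.2) for $-X$, because $P(X<-x)\le F(-x)\le P(X<-x/2)$.

(i) Necessity. Assume (2.1). If $EX^2<\infty$, then (2.4) holds, so let $EX^2=\infty$. By Lemmas 3.1 and 3.2, $K_n$ tends in probability to 0 or to 1. Since

$$(M_n/V_n)^4\le K_n\le(M_n/V_n)^2, \tag{3.6}$$

the ratio $M_n/V_n$ has the same limit. If the limit is 0, then Lemma 3.3(a) and Lévy's criterion give (2.4).

If the limit is 1, then $\tau$ is slowly varying by Lemma 3.3(b). Moreover,

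$$|S_n-(Z_n/V_n)^3|\le1-M_n^2/V_n^2\to_p0,$$

so $S_n-\operatorname{sgn}Z_n\to_p0$. By Lemma 3.1, $\operatorname{sgn}Z_n$ converges in probability to a constant, necessarily $1$ or $-1$. Lemma 3.3(c), applied to $X$ or to $-X$, now gives (2.2) or (2.3).

(ii) Poisson limit. Let $\tau$ be slowly varying. Then $x^2\tau(x)$ is unbounded, so $EX^2=\infty$. Let $N^*$ count the draws of the index of $Z_n$. Given $\mathscr X$, it is binomial $(n,1/n)$, and

$$n(\bar X^*-\bar X)=(N^*-1)Z_n+R_n,$$

where $R_n$ is the centred bootstrap sum for the sample with $Z_n$ replaced by 0. By Lemma 3.3(b),

$$E^*(R_n/Z_n)^2\le V_n^2/M_n^2-1\to_p0.$$

Since the binomial $(n,1/n)$ law tends to that of $N$, Chebyshev's inequality gives

$$P^*\{n(\bar X^*-\bar X)/Z_n\le x\}\to_pP(N-1\le x) \tag{3.7}$$

at continuity points. By Lemma 3.3(c), with probability tending to 1 we have $Z_n=M_n$ under (2.2) and $Z_n=-M_n$ under (2.3). This yields the two stated limits.

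(iii) Normal limit. Assume (2.4). The Berry–Esseen inequality, applied given $\mathscr X$ when $D_n>0$, shows that

$$\sup_x\big|P^*\{n(\bar X^*-\bar X)/D_n\le x\}-\Phi(x)\big|\le CD_n^{-3}\sum|X_i-\bar X|^3\le2CM_n/D_n.$$

If $EX^2<\infty$, then $M_n^2/n\to_p0$ and $D_n^2/n\to_p\operatorname{var}X>0$. If $EX^2=\infty$, then $M_n/V_n\to_p0$ by Lévy's criterion and Lemma 3.3(a), while $D_n^2/V_n^2=1-\delta_n^2\to1$ by (3.1). In both cases $M_n/D_n\to_p0$. □

PROOF OF PROPOSITION 2.1. Sufficiency follows from step (iii) and from (3.7), which used only the slow variation of $\tau$.

For necessity we may assume $EX^2=\infty$. In the proof of Lemma 3.1, each limit point $H$ is attained along a further subsequence on which $B_n$ has constant sign. So $H$ is the standardized form of $G$ or its mirror image. These have the same fourth moment, and hence $K_n$ still converges in probability to a constant. Lemma 3.2, inequality (3.6), Lemma 3.3(a), (b) and Lévy's criterion finish the proof. □
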